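# On Almost Sure Convergence Rates of Copula Martingale Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian copula recursion is a standard way to sample a martingale posterior over densities. Its limit was shown to have a density in dimension one for correlation $\rho<1/\sqrt3$, and the remaining cases were left open. We settle them by applying the Robbins–Siegmund theorem to a time-weighted sum of relative entropies. In every dimension and for every $\rho\in(0,1)$, the limit is absolutely continuous if the step sizes are square summable, and singular otherwise. For step sizes $a/t$, we prove a law of the iterated logarithm for the $L^1$ error, with an explicit constant that does not depend on the dimension. We also find a phase transition: the limit is equivalent to the initial distribution exactly when $a\rho^2\le1$, and beyond this threshold univariate posterior draws have bounded support. Finally, we show that the univariate recursion estimates the distribution function consistently for every $a>0$, including the default value $a=2$ that earlier theorems exclude.

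## 1 Introduction

Martingale posteriors (Fong, Holmes and Walker, 2023) quantify uncertainty without a likelihood or a prior. One simulates the unobserved part of the population, one point at a time, and updates a predictive distribution $P_t$ after each draw. The limit $P_\infty$ of this *predictive resampling* is one posterior sample.

For continuous data, the main update rule is the Gaussian copula recursion of Hahn, Martin and Walker (2018). Its output is used to form credible bands for densities, which presumes that $P_\infty$ has a density and that the simulated densities converge to it. Each posterior sample comes from a single trajectory, so the convergence should hold almost surely.

We prove this convergence and find its exact rate. The method comes from stochastic optimization. Liu and Yuan (2022) obtain almost sure rates for stochastic gradient methods by inserting growing time weights into a Lyapunov inequality before applying the Robbins–Siegmund theorem. Here the limit is random, so there is no fixed target to put in a Lyapunov function. We instead weight the relative entropies between the current iterate and all earlier ones.

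### 1.1 Related work

Under predictive resampling, $P_t$ converges weakly almost surely (Berti, Pratelli and Rigo, 2004), and absolute continuity of the limit is equivalent to convergence in total variation (Berti, Pratelli and Rigo, 2013). Fong, Holmes and Walker (2023, Section 5) proved absolute continuity for the univariate recursion with their default step sizes and $\rho<1/\sqrt3$. They left open larger $\rho$ and the multivariate recursion. Garelli et al. (2026) also study limits of copula-based predictives. We know of no earlier solution of the open cases, and of no exact almost sure rate or description of the support.

For independent observations, Hahn, Martin and Walker (2018) and Fong, Holmes and Walker (2023) give consistency theorems for the density with step sizes $a/(t+1)$. They impose tail conditions and an upper bound on $a$, which is $a<2/5$ in the latter paper. The default step sizes correspond to $a=2$. Almost supermartingales also appear in the analysis of related recursions (Liu, Yiu and Fong, 2026), and Martin and Tokdar (2009) used a time-weighted one for Newton's predictive recursion.

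We borrow several classical ideas. Entropy criteria for multiplicative martingales appear in Kahane and Peyrière (1976), and our singularity argument is that of Kakutani (1948). Section 3.2 uses the restart argument of Hoffmann-Jørgensen (1974). The last step of Section 4 is a simple form of the last-iterate argument in Bertsekas and Tsitsiklis (2000), Orabona (2020), and Liu and Yuan (2022).

### 1.2 Contributions

Table 1 compares our results with earlier ones.

- We determine exactly when $P_\infty$ is absolutely continuous, in all dimensions and for all correlations and step sizes.
- We find the exact almost sure $L^1$ rate, including its constant.
- We show that the support changes at $a\rho^2=1$, which is $\rho=1/\sqrt2$ for the default step sizes.
- We prove uniform consistency of the distribution function for every $a>0$, assuming only finite initial relative entropy. This mode of convergence is weaker than that of the earlier consistency theorems, but the result covers the default step sizes.

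| Question | Earlier results | This paper |
|---|---|---|
| Does $P_\infty$ have a density? | $d=1$, $\rho<1/\sqrt3$ | All $d,\rho$, iff $\sum\alpha_t^2<\infty$ (Theorem 1) |
| Almost sure $L^1$ rate | None known to us | $\sqrt{\log\log t/t}$, exact constant (Theorem 2) |
| Is $P_\infty$ equivalent to $P_0$? | None known to us | Iff $a\rho^2\le1$ (Theorem 3) |
| Consistency for i.i.d. data | Densities, small $a$ | Distribution functions, $d=1$, all $a$ (Theorem 4) |

*Table 1: Almost sure results for the Gaussian copula recursion.*

### 1.3 Problem statement and assumptions

Fix $d\ge1$ and $\rho\in(0,1)$, and let $h=\sqrt{1-\rho^2}$. Let $\Phi$ be the standard normal distribution function. For $u,v\in(0,1)$ with *scores* $z=\Phi^{-1}(u)$ and $w=\Phi^{-1}(v)$, define

$$
c(u,v)=\frac1h\exp\Big(\frac{w^2}2-\frac{(w-\rho z)^2}{2h^2}\Big),\qquad H(u,v)=\int_0^u c(x,v)\,dx. \tag{1}
$$

The function $c$ is symmetric. Under the density $c(u,\cdot)$, the score $w$ has law $N(\rho z,h^2)$. In particular, $\int c(u,v)\,dv=1$ and $\int H(u,v)\,dv=u$. Gaussian integration gives, for $\theta\in(0,1]$,

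$$
\int c^{1+\theta}dv=\frac{h^{-\theta}}{\sqrt{1+\theta\rho^2}}\exp\Big(\frac{\theta(1+\theta)\rho^2z^2}{2(1+\theta\rho^2)}\Big),\qquad
\iint c^{1+\theta}du\,dv=\frac{h^{-\theta}}{\sqrt{1-\theta^2\rho^2}}. \tag{2}
$$

We also use the tail bound $e^{z^2/2}\le1/\min(u,1-u)$.

Let $\alpha_t\in(0,1)$ be deterministic step sizes. For $u,v\in(0,1)^d$, put

$$
C_j(u,v)=\prod_{k\le j}c(u^k,v^k),\qquad g_t^j=1-\alpha_t+\alpha_tC_j,
$$

where $C_0=1$. Write $C=C_d$ and $g_t=g_t^d$.

Let $P_0$ have a density $p_0$ on $\mathbb R^d$. Its Rosenblatt transform $R_0$, the vector of successive conditional distribution functions, maps $P_0$ to the uniform law $\lambda$ on $(0,1)^d$. Given $Y_1,Y_2,\dots$, the copula recursion is

$$
V_t=R_{t-1}(Y_t),\qquad p_t(y)=p_{t-1}(y)\,g_t(R_{t-1}(y),V_t),\qquad R_t=S_t\circ R_{t-1}, \tag{3}
$$

where

$$
S_t^j(u)=\frac{(1-\alpha_t)u^j+\alpha_tC_{j-1}(u,V_t)H(u^j,V_t^j)}{g_t^{j-1}(u,V_t)}. \tag{4}
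$$

The map $S_t$ is a triangular diffeomorphism of the open cube with $\partial_jS_t^j=g_t^j/g_t^{j-1}$. Its Jacobian is therefore $g_t(\cdot,V_t)$. By induction, $R_t$ is the Rosenblatt transform of the law $P_t$ with density $p_t$, and it maps $P_t$ to $\lambda$.

Write $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1 (predictive resampling).** Given $\mathcal F_{t-1}$, the point $Y_t$ has law $P_{t-1}$.

Under Assumption 1, the $V_t$ are i.i.d. with law $\lambda$, and $P_t(G)$ is a martingale for each Borel set $G$. The almost sure weak limit $P_\infty$ exists and satisfies $\mathbb E_tP_\infty(G)=P_t(G)$ (Berti, Pratelli and Rigo, 2004).

**Assumption 2 (harmonic step sizes).** For some $a>0$, $\alpha_t=a/t+O(t^{-2})$.

**Remark 1.** The default choice $\alpha_t=(2-1/t)/(t+1)$ satisfies Assumption 2 with $a=2$. In applications, resampling starts after $n$ observed points. Relabelling $p_n$ as $p_0$ and $\alpha_{n+t}$ as $\alpha_t$ preserves Assumption 2, so Section 3 applies to every data set.

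Throughout, $K$ denotes a positive deterministic constant that may change from line to line.

## 2 Lemmas on weighted almost supermartingales

We use the theorem of Robbins and Siegmund (1971) in the following form.

**Proposition 1.** *Let $Z_t,\gamma_t,A_t,B_t$ be nonnegative adapted sequences with*

$$
\mathbb E_tZ_{t+1}\le(1+\gamma_t)Z_t-A_t+B_t .
$$

*Almost surely on the event $\{\sum\gamma_t<\infty,\ \sum B_t<\infty\}$, the sequence $Z_t$ has a finite limit and $\sum A_t<\infty$.*

The first lemma adapts time weighting to a sequence whose limit is not known in advance.

**Lemma 1.** *Let $x_t$ be an adapted sequence in a separable Banach space. For $s\le t$, let $D_{s,t}$ be finite and $\mathcal F_t$-measurable, with $D_{s,s}=0$. Suppose that, for $s<t$,*

$$
\|x_t-x_s\|^2\le D_{s,t},\qquad \mathbb E_{t-1}D_{s,t}\le D_{s,t-1}+e_t,
$$

*where the $e_t\ge0$ are deterministic. Let $b_t>0$ be nondecreasing with $\sum b_te_t<\infty$. Then almost surely $x_t$ has a limit $x_\infty$, and $\|x_t-x_\infty\|^2=o(1/b_t)$.*

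The second lemma keeps a multiplicative martingale away from zero.

**Lemma 2.** *Let $\alpha_t\to0$, $M_0>0$ and $M_t=M_{t-1}(1-\alpha_t+\alpha_tX_t)$, where $X_t\ge0$ is adapted and $\mathbb E_{t-1}X_t=1$. For each $\theta\in(0,1]$, we have $\inf_tM_t>0$ almost surely on the event*

$$
\Big\{\sum_t\alpha_t^{1+\theta}\,\mathbb E_{t-1}X_t^{1+\theta}<\infty\Big\}.
$$

Both lemmas are proved in Appendix A.

## 3 Almost sure convergence rate analysis for predictive resampling

### 3.1 Absolute continuity

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\sum\alpha_t^2<\infty$, then almost surely $P_\infty\ll P_0$. For every positive nondecreasing sequence with $\sum b_t\alpha_t^2<\infty$, its density satisfies*
$$
\|p_t-p_\infty\|_1^2=o(1/b_t)\quad\text{almost surely.}
$$
2. *If $\sum\alpha_t^2=\infty$, then almost surely $P_\infty$ is singular with respect to Lebesgue measure.*

**Proof.** 1. For $s<t$, abbreviate $g=g_t(R_{t-1}(y),V_t)$. By (3),

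$$
\mathrm{KL}(P_t\|P_s)=\int g\log\frac{p_{t-1}}{p_s}\,dP_{t-1}+\int g\log g\,dP_{t-1}.
$$

For fixed $v$, the function $g_i(\cdot,v)$ is bounded above and away from zero. Hence $\log(p_{t-1}/p_s)$ is bounded given $\mathcal F_{t-1}$, and we may integrate over $V_t$ first.

In the first term, we use $\int g_t(u,v)\,dv=1$. In the second, we use the fact that $R_{t-1}$ maps $P_{t-1}$ to $\lambda$. This gives

$$
\mathbb E_{t-1}\mathrm{KL}(P_t\|P_s)=\mathrm{KL}(P_{t-1}\|P_s)+I_t,\qquad I_t=\iint g_t\log g_t\,du\,dv. \tag{5}
$$

Thus the increment is deterministic, however thin the tails of $P_{t-1}$ have become. By $\log x\le x-1$ and (2),

$$
I_t\le\iint(g_t-1)^2\,du\,dv=\chi\alpha_t^2,\qquad \chi=(1-\rho^2)^{-d}-1. \tag{6}
$$

By Pinsker's inequality, Lemma 1 applies in $L^1(\mathbb R^d)$ with $D_{s,t}=2\,\mathrm{KL}(P_t\|P_s)$ and $e_t=2I_t$. The $L^1$ limit is a density of $P_\infty$, and it vanishes where $p_0$ does.

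2. Define $J_t=\inf_u\int(\sqrt{g_t(u,v)}-1)^2dv$. The interval $[\rho z-1,\rho z+1]$ has probability $2\Phi(1/h)-1$ under $N(\rho z,h^2)$ and at most $2\Phi(1)-1$ under $N(0,1)$. Therefore $\|g_t(u,\cdot)-1\|_1\ge\alpha_t/K$ for every $u$. Cauchy–Schwarz gives $J_t\ge\alpha_t^2/K$, so $\sum J_t=\infty$.

On $\Omega\times\mathbb R^d$, consider $\mathbb M=\mathbb P\otimes P_0$ and $\mathbb Q(d\omega,dy)=\mathbb P(d\omega)P_\infty(\omega,dy)$. On $\mathcal F_t\otimes\mathcal B(\mathbb R^d)$, the density of $\mathbb Q$ with respect to $\mathbb M$ is $p_t/p_0$. Since $\int\sqrt{g_t}\,dv\le1-J_t/2$,

$$
\mathbb M(p_t>p_0)+\mathbb Q(p_t\le p_0)\le\int\sqrt{p_t/p_0}\,d\mathbb M\le\prod_{i\le t}(1-J_i/2)\longrightarrow0 .
$$

Hence $\mathbb Q\perp\mathbb M$, and taking sections shows that $P_\infty\perp P_0$ almost surely. Also $P_\infty(p_0=0)=0$ almost surely, because its expectation is zero. The assertion follows. ∎

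The same proof handles correlations that tend to one.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let step $t$ use a correlation $\rho_t$ with $h_t=\sqrt{1-\rho_t^2}=\Theta(t^{-\kappa})$, where $\kappa>0$. Then $P_\infty$ is almost surely absolutely continuous if $\kappa d<1$, and almost surely singular if $\kappa d\ge1$.*

**Proof.** By the preceding proof, it suffices to show that $\sum I_t<\infty$ in the first case and $\sum J_t=\infty$ in the second.

For $x\ge-1$, we have $(1+x)\log(1+x)-x\le K|x|^{3/2}$. Thus (2) gives $I_t\le K\alpha_t^{3/2}h_t^{-d/2}$, which is summable if $\kappa d<1$.

Now let $\kappa d\ge1$. The set $\{v:\max_k|w^k-\rho_tz^k|\le h_t\}$ has a fixed positive mass under $C(u,\cdot)$, and $C\ge t/K$ on it. For large $t$, it follows that $(\sqrt{g_t}-1)^2\ge\alpha_tC/K$ on this set. Hence $J_t\ge\alpha_t/K$. ∎

### 3.2 The exact rate

Under Assumption 2, Theorem 1 gives $\|p_t-p_\infty\|_1=o(t^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The next theorem gives the sharp form.

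**Theorem 2.** *Under Assumptions 1 and 2, almost surely*

$$
\limsup_{t\to\infty}\sqrt{\frac{t}{\log\log t}}\;\|p_t-p_\infty\|_1=2a\sqrt{\frac{\arcsin(\rho^2)}{\pi}} .
$$

For $s\le t$, let $T_{s,t}=S_t\circ\dots\circ S_{s+1}$, and define

$$
L^j_{s,t}(u)=\prod_{i=s+1}^tg_i^j(T_{s,i-1}(u),V_i),\qquad M^j_{s,t}=L^{j-1}_{s,t}\,T^j_{s,t},\qquad L_{s,t}=L^d_{s,t}.
$$

For fixed $u$, both $L^j_{s,t}$ and $M^j_{s,t}$ are nonnegative martingales in $t$, the latter by (4). We have $p_t=p_s\cdot(L_{s,t}\circ R_s)$, so $\|p_t-p_s\|_1=\|L_{s,t}-1\|_1$. By Theorem 1, $L_{s,t}$ has an almost sure limit $L_{s,\infty}$ in $L^1(\lambda)$.

The chain rule gives $\partial_jT^j_{s,t}=L^j_{s,t}/L^{j-1}_{s,t}$. Hence integrating $L^j_{s,t}$ in its $j$th variable over $(0,1)$ gives $L^{j-1}_{s,t}$, and over $(0,u^j)$ gives $M^j_{s,t}$. Therefore

$$
\|L^j_{s,t}-1\|_1\le\|L_{s,t}-1\|_1,\qquad\|M^j_{s,t}-u^j\|_1\le\|L_{s,t}-1\|_1. \tag{7}
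$$

By (5), (6) and the standard comparisons with relative entropy,

$$
\max\Big\{\tfrac12\mathbb E\|L_{s,t}-1\|_1^2,\ \mathbb E\|\sqrt{L_{s,t}}-1\|_2^2\Big\}\le\chi\sum_{s<i\le t}\alpha_i^2\le\frac Ks. \tag{8}
$$

**Proof of Theorem 2.** The functions $\xi_t=C(\cdot,V_t)-1$ are i.i.d. and centered in $L^2(\lambda)$, with $\mathbb E\|\xi_t\|_2^2=\chi$ and $\|\xi_t\|_1\le2$. Hence $W_s=\sum_{t>s}\alpha_t\xi_t$ converges almost surely in $L^2(\lambda)$. Appendix B proves the following two claims.

**Claim 1:** $\mathbb E\|L_{s,\infty}-1-W_s\|_1\le Ks^{-1/2-1/(32d)}$.

**Claim 2:** The conclusion of the theorem holds with $\|W_t\|_1$ in place of $\|p_t-p_\infty\|_1$.

Take $s_k=k^{64d}$. By Claim 1, $\sum_k\sqrt{s_k}\,\|L_{s_k,\infty}-1-W_{s_k}\|_1$ has finite expectation. Thus, almost surely,

$$
\|p_s-p_\infty\|_1=\|W_s\|_1+O(s^{-1/2}) \tag{9}
$$

along the subsequence $s=s_k$.

To fill the gaps, let $D(s,t)$ denote either $\|p_t-p_s\|_1$ or $\|W_t-W_s\|_1$. In both cases, $D$ satisfies the triangle inequality and $D(t-1,t)\le2\alpha_t$. Moreover, $D(s,t)$ depends only on $V_{s+1},\dots,V_t$, is a submartingale in $t$, and has second moment at most $2\chi\sum_{s<i\le t}\alpha_i^2$.

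Since $\sum_{s_k<i\le s_{k+1}}\alpha_i^2\le K/(ks_k)$, Doob's inequality gives

$$
\mathbb P\Big(\max_{s\le t\le s_{k+1}}D(s,t)>s_k^{-1/2}\Big)\le\frac Kk\qquad(s_k\le s\le s_{k+1}).
$$

For large $k$, the overshoot when $D(s_k,t)$ first exceeds $s_k^{-1/2}$ is at most $s_k^{-1/2}$. Restarting at that time and using independence yields

$$
\mathbb P\Big(\max_{s_k\le t\le s_{k+1}}D(s_k,t)>3s_k^{-1/2}\Big)\le\frac K{k^2}.
$$

By the Borel–Cantelli lemma, (9) holds along all integers. Claim 2 completes the proof. ∎

### 3.3 A phase transition for the support

Every $P_t$ is equivalent to $P_0$. The limit can lose this property.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *If $a\rho^2\le1$, then almost surely $P_\infty$ and $P_0$ are equivalent.*
2. *If $a\rho^2>1$, then almost surely they are not equivalent, and the first marginal of $P_\infty$ has bounded support.*

**Proof.** 1. Fix $u\in(0,1)^d$ and put $U_t=T_{0,t}(u)$. We show by induction on $j$ that $U_t^j$ almost surely stays in a compact subset of $(0,1)$. Assume this for all coordinates before $j$. Below, $A$ denotes a finite positive random variable that does not depend on $t$ and may change between lines.

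By (4), $M_t=M^j_{0,t}(u)$ satisfies the recursion of Lemma 2 with

$$
X_t=\frac1{U^j_{t-1}}\int_0^{U^j_{t-1}}C_{j-1}(U_{t-1},V_t)\,c(x,V_t^j)\,dx. \tag{10}
$$

The nonnegative martingale $L^{j-1}_{0,t}(u)$ is almost surely bounded, and $M_t\ge u^j\prod_{i\le t}(1-\alpha_i)$. Therefore

$$
U_t^j\ge M_t/A,\qquad M_t\ge t^{-a}/A. \tag{11}
$$

We first improve the exponent $a$, which is needed when $a\rho^2=1$. Let $E_t$ be the set of $v$ whose scores satisfy

$$
|w^k|\le1\quad(k<j),\qquad |w^j|\le\sqrt{2\log t}-1.
$$

By (1), $X_t\le t$ on $\{V_t\in E_t\}$ once $t$ exceeds a deterministic bound. For such $t$, we have $\beta_t:=t^{-1}X_t\mathbf 1\{V_t\in E_t\}\in[0,1]$.

Let $x\in[U^j_{t-1}/4,\,U^j_{t-1}/2]$. By (11), its score satisfies $z^2\le2a\log t+A$, so $\rho|z|\le\sqrt{2\log t}+1$ for large $t$. Under the density $C_{j-1}(U_{t-1},v)c(x,v^j)$, the first $j$ scores of $v$ are independent Gaussians with variance $h^2$. The first $j-1$ means are bounded by the induction hypothesis, and the last is $\rho z$. Hence this density gives $E_t$ mass at least $1/A$. By (10), $\mathbb E_{t-1}\beta_t\ge1/(At)$ for large $t$.

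For adapted $[0,1]$-valued variables, $\sum_{i\le t}\beta_i\sim\sum_{i\le t}\mathbb E_{i-1}\beta_i$ almost surely when the latter sum diverges (Freedman, 1973). For large $t$, we also have

$$
1-\alpha_t+\alpha_tX_t\ge(1-\alpha_t)(1+a\beta_t/2)\ge(1-\alpha_t)(1+a/2)^{\beta_t}.
$$

Consequently, there is a random $b\in(0,a)$ such that $M_t\ge t^{-b}$ for all large $t$.

Since $b\rho^2<1$, some rational $\theta\in(0,1/2]$ satisfies $b(1+\theta)\rho^2<1$. Apply Jensen's inequality in (10), followed by (2), and note that $\theta(1+\theta)\rho^2\le3/4$. We obtain

$$
\mathbb E_{t-1}X_t^{1+\theta}\le\frac{A}{U^j_{t-1}}\int_0^{U^j_{t-1}}\min(x,1-x)^{-\theta(1+\theta)\rho^2}dx\le A\,t^{\theta b(1+\theta)\rho^2}.
$$

The series in Lemma 2 therefore converges. That lemma holds simultaneously for all rational $\theta$, so $\inf_tM_t>0$, and $\inf_tU_t^j>0$ by (11). The recursion is invariant under the reflection $(u^j,v^j)\mapsto(1-u^j,1-v^j)$, so also $\sup_tU_t^j<1$. This completes the induction.

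By (2), $\mathbb E_{t-1}C(U_{t-1},V_t)^2$ is now almost surely bounded in $t$. Lemma 2 with $\theta=1$ gives $\inf_tL_{0,t}(u)>0$. By Fubini's theorem, almost surely $L_{0,\infty}>0$ almost everywhere, which proves equivalence.

2. Choose $b\in(\rho^{-2},a)$ and $\varepsilon>0$ with $1+2\varepsilon<\rho\sqrt b$. The events

$$
G_t=\big\{|\Phi^{-1}(V_t^1)|\le(1+\varepsilon)\sqrt{2\log t}\big\}
$$

satisfy $\sum_t\mathbb P(G_t^c)<\infty$. If $t$ is large and $x\le(t-1)^{-b}$, then $\rho|\Phi^{-1}(x)|\ge(1+2\varepsilon)\sqrt{2\log t}$. The Gaussian tail bound gives $\mathbb E[c(x,V_t^1)\mathbf 1_{G_t}]\le t^{-\varepsilon^2}$. Integrating in $x$,

$$
\mathbb E[H(u,V_t^1)\mathbf 1_{G_t}]\le u\,t^{-\varepsilon^2}\qquad\text{for }u\le(t-1)^{-b}. \tag{12}
$$

Fix a large $s$. Let $q_s$ be an $\mathcal F_s$-measurable quantile with $P_s(y^1\le q_s)=s^{-b-1}$, and put $U_t=P_t(y^1\le q_s)$ for $t\ge s$. Then

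$$
U_t=(1-\alpha_t)U_{t-1}+\alpha_tH(U_{t-1},V_t^1).
$$

Let $\tau$ be the first $t\ge s$ with $t^bU_t>1$. Since $b<a$, we have

$$
\Big(\frac t{t-1}\Big)^b\big(1-\alpha_t+\alpha_tt^{-\varepsilon^2}\big)\le1\qquad(t>s).
$$

By (12), the time-weighted process $t^bU_t\prod_{s<i\le t}\mathbf 1_{G_i}$, stopped at $\tau$, is a nonnegative supermartingale. It starts at $1/s$, so

$$
\mathbb P(\tau<\infty)\le\frac1s+\sum_{t>s}\mathbb P(G_t^c).
$$

On $\{\tau=\infty\}$, the half-space $\{y^1\le q_s\}$ has zero mass under $P_\infty$. It has positive mass under $P_s$, and hence under $P_0$. Letting $s\to\infty$ shows that such a half-space exists almost surely. The upper tail follows by reflection. ∎

**Remark 2.** With the default step sizes and $\rho>1/\sqrt2$, univariate posterior draws have bounded support even if $p_0$ is Cauchy. The iterates have full support in that case, so their extreme tails do not represent those of the limit.

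## 4 Last-iterate convergence analysis for independent observations

We now run (3) on observed data, with $d=1$. The difficulty is that $c$ is unbounded, and the data may lie far in the tails of the current estimate. The next lemma gives a drift inequality whose error is uniform over the law of the data. It holds because two nearby tail points produce a large value of $c$, which offsets the loss caused by the tail mass.

Let $\tilde c$ be the kernel (1) with correlation $\sqrt\rho$. For a finite measure $\mu$ on $(0,1)$, put

$$
\tilde\mu(x)=\int\tilde c(u,x)\,\mu(du),\qquad\Delta(\mu)=\|\tilde\mu-1\|_1.
$$

**Lemma 3.** *There are $\bar\alpha,K>0$, depending only on $\rho$, such that for every $\alpha\in(0,\bar\alpha]$ and every probability measure $\mu$ on $(0,1)$,*

$$
\iint\log(1-\alpha+\alpha c)\,d\mu\,d\mu\ge\frac\alpha4\Delta(\mu)^2-K\alpha^{1+\rho/2}.
$$

The proof is in Appendix C. Below we identify laws with their distribution functions.

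**Theorem 4.** *Let the $Y_t$ be i.i.d. with law $F$, where $\mathrm{KL}(F\|P_0)<\infty$. Suppose that*

$$
\sum\alpha_t=\infty,\qquad\sum\alpha_t^{1+\rho/2}<\infty,
$$

*as holds under Assumption 2. Then $\|P_t-F\|_\infty\to0$ almost surely.*

*Moreover, let $\Pi_n$ be the law of $P_\infty$ when resampling starts after $n$ observations. For every $\varepsilon>0$, almost surely $\Pi_n(\|P_\infty-F\|_\infty>\varepsilon)\to0$.*

**Proof.** Let $\mu_t$ be the image of $F$ under $R_t$, and let $Z_t=\mathrm{KL}(F\|P_t)$. By (3),

$$
Z_t=Z_{t-1}-\int\log g_t(u,V_t)\,\mu_{t-1}(du).
$$

Given $\mathcal F_{t-1}$, the point $V_t$ has law $\mu_{t-1}$. For large $t$, Lemma 3 gives

$$
\mathbb E_{t-1}Z_t\le Z_{t-1}-\frac{\alpha_t}4\Delta(\mu_{t-1})^2+K\alpha_t^{1+\rho/2}.
$$

By Proposition 1, $\sum\alpha_t\Delta(\mu_{t-1})^2<\infty$ almost surely.

Put $D_t=\|P_t-F\|_\infty$. Since $F\ll P_t$, this is the Kolmogorov distance between $\mu_t$ and $\lambda$.

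If $\zeta$ is the score of a draw from a probability measure $\nu$, then the score under $\tilde\nu$ has the law of $\sqrt\rho\,\zeta+\sqrt{1-\rho}\,N$, with $N$ an independent standard normal. By characteristic functions, $\Delta(\nu_k)\to0$ implies that $\nu_k\to\lambda$ weakly, and hence in Kolmogorov distance. Thus $\Delta(\mu_t)$ is bounded away from zero whenever $D_t\ge\varepsilon$, and

$$
\sum_t\alpha_t\mathbf 1\{D_{t-1}\ge\varepsilon\}<\infty .
$$

Since $\sum\alpha_t=\infty$, we have $D_t<\varepsilon$ infinitely often. Let $s$ be the last such index up to $t$. Because $|D_i-D_{i-1}|\le\alpha_i$,

$$
D_t\le\varepsilon+\alpha_{s+1}+\sum_{i>s}\alpha_i\mathbf 1\{D_{i-1}\ge\varepsilon\}.
$$

As $t\to\infty$, also $s\to\infty$. Hence $\limsup D_t\le\varepsilon$, and so $D_t\to0$.

Finally, (5), (6), Pinsker's inequality and Fatou's lemma bound the $\Pi_n$-mean of $\|p_\infty-p_n\|_1^2$ by $2\chi\sum_{t>n}\alpha_t^2$. This tends to zero, which proves the second assertion. ∎

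## 5 Conclusions

A time-weighted almost supermartingale settles the absolute continuity problem for the Gaussian copula martingale posterior in every dimension and for every correlation. For harmonic step sizes, we also obtained the exact almost sure rate and the threshold at which the limit loses its tails. For independent data, our result concerns univariate distribution functions only. We have not proved consistency of the density for the default step sizes.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since $\sum b_te_t<\infty$, there is a nondecreasing sequence $b'_t$ with $b'_0=0$, $b'_t/b_t\to\infty$ and $\sum b'_te_t<\infty$. Define

$$
Z_t=\sum_{s=0}^{t-1}(b'_{s+1}-b'_s)D_{s,t}.
$$

As $D_{t-1,t-1}=0$, we have $\mathbb E_{t-1}Z_t\le Z_{t-1}+b'_te_t$. Proposition 1 shows that $Z^*=\sup_tZ_t$ is almost surely finite.

For $s<t\le t'$, the triangle inequality gives $\|x_t-x_{t'}\|^2\le2D_{s,t}+2D_{s,t'}$. Multiply by $b'_{s+1}-b'_s$ and sum over $s<t$ to obtain

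$$
b'_t\|x_t-x_{t'}\|^2\le2Z_t+2Z_{t'}\le4Z^*.
$$

Since $b'_t\to\infty$, the sequence is Cauchy. Letting $t'\to\infty$ gives the rate. ∎

**Proof of Lemma 2.** For $x\ge-1/2$,

$$
\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+2|x|^{1+\theta}.
$$

Take $x=\alpha_t(X_t-1)$, with $t$ large enough that $\alpha_t\le1/2$. We have $|X_t-1|^{1+\theta}\le1+X_t^{1+\theta}$ and $\mathbb E_{t-1}X_t^{1+\theta}\ge1$. Therefore

$$
\mathbb E_{t-1}M_t^{-1}\le\big(1+4\alpha_t^{1+\theta}\mathbb E_{t-1}X_t^{1+\theta}\big)M_{t-1}^{-1}.
$$

By Proposition 1, $M_t^{-1}$ has a finite limit on the stated event. ∎

## Appendix B. Proofs of the claims in Theorem 2

**Proof of Claim 1.** It suffices to treat large $s$. Put $r=s^{-1/4}$ and $\varepsilon=s^{-1/(16d)}$, and work under $\mathbb M=\mathbb P\otimes\lambda$.

Let $\tau(u)$ be the first $t\ge s$ at which $|L^j_{s,t}(u)-1|>r$ or $|M^j_{s,t}(u)-u^j|>r$ for some $j$. Doob's inequality, (7) and (8) give $\mathbb M(\tau<\infty)\le Ks^{-1/4}$. Hence the set

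$$
B=\{\tau<\infty\}\cup\{u\notin[\varepsilon,1-\varepsilon]^d\}
$$

has $\mathbb M(B)\le K\varepsilon$. For $t<\tau$, the identity $T^j_{s,t}=M^j_{s,t}/L^{j-1}_{s,t}$ gives $|T^j_{s,t}(u)-u^j|\le4r\le\varepsilon/2$.

In one dimension, (2) gives $\|c(u,\cdot)\|_2\le Ke^{z^2/4}$. Moreover,

$$
\partial_uc=\sqrt{2\pi}\,e^{z^2/2}\,\frac{\rho(w-\rho z)}{h^2}\,c .
$$

Under the probability measure proportional to $c^2\,dv$, the score $w$ is Gaussian with mean $2\rho z/(1+\rho^2)$ and variance at most one. Thus both $\|c(u,\cdot)\|_2$ and $\|\partial_uc(u,\cdot)\|_2$ are at most $Ke^{z^2}\le K\min(u,1-u)^{-2}$.

It follows that, on $[\varepsilon/2,1-\varepsilon/2]^d$, the map $\Gamma(u)=C(u,\cdot)-1\in L^2(\lambda)$ has norm and Lipschitz constant at most $K\varepsilon^{-2d}=Ks^{1/8}$.

For fixed $u$, the martingale $N_t=L_{s,t}-1-\sum_{s<i\le t}\alpha_i\xi_i$ has increments

$$
\alpha_t\big[L_{s,t-1}(u)\,\Gamma(T_{s,t-1}(u))-\Gamma(u)\big](V_t).
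$$

If $u\in[\varepsilon,1-\varepsilon]^d$ and $t\le\tau$, the conditional variance of this increment is at most $K\alpha_t^2r^2s^{1/4}=K\alpha_t^2s^{-1/4}$. Hence $\mathbb EN_{t\wedge\tau}^2\le Ks^{-5/4}$ for such $u$, and

$$
\int_{B^c}|N_t|\,d\mathbb M\le Ks^{-5/8}.
$$

On $B$, use $|L-1|\le2|\sqrt L-1|+(\sqrt L-1)^2$, the bound (8), and $\mathbb E\|\sum_{s<i\le t}\alpha_i\xi_i\|_2^2\le K/s$. Cauchy–Schwarz gives

$$
\int_B|N_t|\,d\mathbb M\le K\sqrt{\varepsilon/s}+K/s .
$$

Both estimates are uniform in $t$. The claim follows from Fatou's lemma. ∎

**Proof of Claim 2.** Replacing $\alpha_t$ by $a/t$ changes $W_s$ by $O(1/s)$ in $L^1$, so we may make this replacement. Put $\ell_s=\sqrt{2\log\log s/s}$.

Let $\zeta_t$ be i.i.d. and centered in a separable Hilbert space, with $v^2=\mathbb E\|\zeta_1\|^2<\infty$ and partial sums $\Sigma_t$. The law of the iterated logarithm gives $\limsup\|\Sigma_t\|/\sqrt{2t\log\log t}\le v$ almost surely (Ledoux and Talagrand, 1991, Chapter 8). Summation by parts gives

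$$
\sum_{t>s}\frac{\zeta_t}t=-\frac{\Sigma_s}{s+1}+\sum_{t>s}\frac{\Sigma_t}{t(t+1)},\qquad\text{so}\qquad
\limsup_{s\to\infty}\ell_s^{-1}\Big\|\sum_{t>s}\frac{\zeta_t}t\Big\|\le3v. \tag{13}
$$

For real $\zeta_t$, this upper limit equals $v$. Indeed, Strassen (1964) couples $\Sigma_t$ to a Gaussian random walk with error $o(\sqrt{t\log\log t})$, so the identity in (13) reduces the assertion to Gaussian $\zeta_t$. The tail sums are then jointly distributed as $v$ times a Brownian motion at the times $\sum_{t>s}t^{-2}\sim1/s$. Its law of the iterated logarithm at zero gives the value $v$, since the gaps of order $s^{-2}$ are negligible by Lévy's modulus of continuity.

Now let $\psi=2\cdot\mathbf 1_G-1$ for a Borel set $G\subset(0,1)^d$. Given $V_1$, draw $U$ and $U'$ independently from $C(\cdot,V_1)$. Their scores are jointly Gaussian standard vectors with cross-covariance $\rho^2I$, and

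$$
\operatorname{Var}\langle\psi,\xi_1\rangle=4\big(\mathbb P(U\in G,\,U'\in G)-\lambda(G)^2\big).
$$

Borell's theorem (1985) states that, for a given value $\lambda(G)=\Phi(z)$, this probability is maximized when $G$ is a half-space in the scores. The derivative of the bivariate normal distribution function with respect to its correlation equals its density. Therefore

$$
\operatorname{Var}\langle\psi,\xi_1\rangle\le4\int_0^{\rho^2}\frac{e^{-z^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx\le\frac2\pi\arcsin(\rho^2)=:\sigma^2 .
$$

Equality holds for $G=\{u^1\le1/2\}$. The scalar result then gives $\limsup\|W_s\|_1/\ell_s\ge a\sigma$.

For the reverse inequality, let $\pi_m$ be conditional expectation on the partition of the cube into dyadic cells of side $2^{-m}$. Then

$$
\|W_s\|_1\le\max_\psi\langle\psi,W_s\rangle+\|W_s-\pi_mW_s\|_2,
$$

where $\psi$ ranges over the finitely many sign functions that are constant on cells. The scalar result and (13) give

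$$
\limsup_{s\to\infty}\frac{\|W_s\|_1}{\ell_s}\le a\sigma+3a\big(\mathbb E\|\xi_1-\pi_m\xi_1\|_2^2\big)^{1/2}.
$$

The last term tends to zero as $m\to\infty$, by dominated convergence. Since $\sqrt2\,a\sigma=2a\sqrt{\arcsin(\rho^2)/\pi}$, the claim follows. ∎

## Appendix C. Proof of Lemma 3

Take $\alpha\le h^2/4$. Since $1-\alpha+\alpha c\ge(1-\alpha)(1+\alpha c)$,

$$
\log(1-\alpha+\alpha c)\ge-\alpha-\alpha^2+\log(1+\alpha c). \tag{14}
$$

The last term is nonnegative, so we may bound its integral by restricting to disjoint sets. Put $R=\sqrt{\log(1/\alpha)}$, $B=\{u:|\Phi^{-1}(u)|\le R\}$ and $m=\mu(B^c)$. Let $\nu$ be the restriction of $\mu$ to $B$.

*The central region.* On $B\times B$, (1) gives $\alpha c\le\sqrt\alpha/h\le1/2$. Hence $\log(1+\alpha c)\ge\alpha c(1-\sqrt\alpha/h)$ there. The identity $c(u,v)=\int\tilde c(u,x)\tilde c(v,x)\,dx$ gives

$$
\iint c\,d\nu\,d\nu=\|\tilde\nu\|_2^2=(1-m)^2+\|\tilde\nu-(1-m)\|_2^2 .
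$$

Since $\Delta(\mu)\le\|\tilde\nu-(1-m)\|_2+2m$, the right side is at least $1+\Delta(\mu)^2/2-6m$. Therefore

$$
\iint_{B\times B}\log(1+\alpha c)\,d\mu\,d\mu\ge\alpha-\frac{\alpha^{3/2}}h+\frac\alpha4\Delta(\mu)^2-6\alpha m. \tag{15}
$$

*The tails.* Partition $B^c$ into the cells on which the score lies in $\pm(R\rho^{-k},R\rho^{-k-1}]$, for $k\ge0$. Two scores $z,w$ in the same cell satisfy $z^2+w^2\le(\rho+1/\rho)zw$. By (1),

$$
\log c\ge\frac{\rho\,(2zw-\rho(z^2+w^2))}{2h^2}\ge\frac{\rho zw}2\ge\frac{\rho^{1-2k}R^2}2 .
$$

Thus, for pairs in a cell of index $k$,

$$
\log(1+\alpha c)\ge\omega_k:=\log\big(1+\alpha^{1-\rho^{1-2k}/2}\big).
$$

For all $k$, we have $\omega_k\ge\frac12\alpha^{1-\rho/2}$. If $\rho^{1-2k}\ge4$, then also $\omega_k\ge\frac14\rho^{1-2k}$. Hence $\sum_k1/\omega_k\le K\alpha^{\rho/2-1}$. Applying Cauchy–Schwarz to the masses of the cells gives

$$
\iint_{B^c\times B^c}\log(1+\alpha c)\,d\mu\,d\mu\ge\frac{m^2}{2\sum_k1/\omega_k}\ge\frac{\alpha^{1-\rho/2}m^2}K. \tag{16}
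$$

Finally, $\alpha^{1-\rho/2}m^2/K-6\alpha m\ge-9K\alpha^{1+\rho/2}$ for every $m$. Combining this with (14)–(16) proves the lemma. ∎
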